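\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccdot}{\,\cdot\,}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{How often and for how long can two Markov chains agree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

One may ask two things of a coupling of two different Markov chains: that the paths disagree at few times, and that they agree over long stretches. Johndrow and Mattingly \cite{JM} use one coupling for both purposes. For kernels which are within $\epsilon$ of each other and satisfy a cross-Doeblin condition with constant $\alpha$, its long run fraction of disagreements is at most $\epsilon/(\alpha+\epsilon)$, and a stretch of agreement ends with probability at most $\epsilon$ per step. This note determines, for every pair of stationary chains and up to a universal factor, how far the two estimates can be improved together.

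We show that any two stationary Markov chains on a Polish space have a stationary coupling which disagrees exactly as rarely as possible and which, for every $n$, disagrees somewhere in a window of length $n$ with at most $18$ times the smallest possible probability. Nothing is assumed about mixing or about the distance between the kernels. We then give lower bounds. The factor $18$ cannot be lowered below $2$, and even if exact optimality of the fraction of disagreements is given up, it cannot be lowered below $4/3$. For finite state chains which remember $m$ steps, these two best factors are of order $m$ and $\sqrt m$ respectively. Finally, in the example which \cite{JM} use to show sharpness, with its parameter fixed and $\epsilon\to0$, the time scale of agreement can be raised from $\epsilon^{-1}$ to $\epsilon^{-2}$ and no further. No co-adapted coupling achieves this gain. Our coupling comes from a duality argument, and we do not give an efficient way to simulate it.

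Each goal has been studied separately. The smallest fraction of disagreements is Ornstein's $\bar d$ distance \cite{Or,GNS}. Markov couplings need not attain it \cite{El}, and the best co-adapted ones are studied in \cite{OMN}. The classical maximal couplings \cite{Gr,Go} are optimal on all windows $[n,\infty)$. The maximal agreement couplings of \cite{Vo,EKRR}, which are the closest results to ours, are optimal on all windows $[0,n]$, but they say nothing about what follows the first disagreement. Clustering disagreements without making them more frequent is also not a new idea. For Bernoulli sequences it is done by the stationary two-type exclusion process \cite{FM}, and Neal \cite{Ne} does it for Metropolis rejections. None of these works compares one coupling of a general pair of chains with the best stationary coupling for each window length. Our main step repairs a Lipschitz function in one group of coordinates without spoiling the others, a device familiar from property testing \cite{GGLRS,JR}.

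Section~\ref{sec:basic} fixes notation and Section~\ref{sec:main} states the main results. In Section~\ref{sec:coupling}, we state that any coupling of two chains can be rearranged so that its disagreements cluster. We use this in Section~\ref{sec:using} and prove it in Sections~\ref{sec:build} and~\ref{sec:window}. The lower bounds are proved in Section~\ref{sec:sharp}. In Section~\ref{sec:app}, we return to the setting of \cite{JM}. Compactness and discretization arguments are left to the Appendix.

\section{Basic coupling statements}\label{sec:basic}

Let $\X$ be a Polish space with metric $|\ccdot|$, and let $X=(X_0,X_1,\dots)$ and $Y=(Y_0,Y_1,\dots)$ be processes in $\X$ with path laws $\mu$ and $\nu$. A \emph{window} is an integer interval $I=[a,b]$, and its length is $b-a$. We write $x_I$ for the restriction of a path to $I$ and $\mu_I$ for the corresponding marginal. With $\|m-m'\|_{TV}=\sup_A|m(A)-m'(A)|$, we set
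\begin{align*}
 \Delta_I=\|\mu_I-\nu_I\|_{TV}\,,\qquad \Delta_n=\Delta_{[0,n]}\,.
\end{align*}

Suppose that $X$ and $Y$ are stationary. A coupling $\lambda$ of $\mu$ and $\nu$ is stationary if it is invariant under the joint shift. For such couplings, define
\begin{align*}
 h_\lambda(n)=\lambda\big(X_{[0,n]}\neq Y_{[0,n]}\big)\,,\qquad D_n=\inf_{\lambda\text{ stationary}}h_\lambda(n)\,.
\end{align*}
Thus $h_\lambda(0)$ is the expected fraction of disagreements and $D_0$ is the $\bar d$ distance. The function $h_\lambda$ is the distribution function of the wait until the next disagreement. Both $D_n$ and $\Delta_n$ increase with $n$, and the coupling inequality gives
\begin{align}\label{eq:lower}
 D_n\geq\max(D_0,\Delta_n)\,.
\end{align}
The following standard fact, proved in the Appendix, explains why we may restrict attention to stationary couplings.

\begin{lemma}\label{l:average}
Let $X$ and $Y$ be stationary. Then the infimum defining $D_n$ is attained. Furthermore, for any coupling $\lambda$ there is a stationary coupling $\bar\lambda$ with
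\begin{align*}
 h_{\bar\lambda}(n)&\leq\limsup_{M\to\infty}\frac1M\sum_{k=0}^{M-1}\lambda\big(X_{[k,k+n]}\neq Y_{[k,k+n]}\big)\,,\\
 \bar\lambda\,\rho(X_0,Y_0)&\leq\limsup_{M\to\infty}\frac1M\sum_{k=0}^{M-1}\lambda\,\rho(X_k,Y_k)
\end{align*}
for all $n\geq0$ and all bounded continuous $\rho\colon\X^2\to\mathbf R$.
\end{lemma}

\section{Agreeing often and agreeing for long}\label{sec:main}

The coupling which attains $D_n$ may well change with $n$. Our first result says that under the following assumption one coupling does nearly as well as all of them.

\begin{assumption}\label{a:markov}
$X$ and $Y$ are stationary Markov chains on $\X$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:markov}, there is a stationary coupling $\lambda^*$ with $h_{\lambda^*}(0)=D_0$ and
\begin{align*}
 h_{\lambda^*}(n)\leq 6D_0+12\Delta_n\leq18D_n\qquad\text{for all }n\geq0\,.
\end{align*}
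In particular, $D_n$ is within a factor $18$ of the lower bound \eqref{eq:lower}.
\end{theorem}

\begin{remark}
Neither term can be dropped. For two different i.i.d.\ sequences, $\Delta_n\to1$ however small $D_0$ is. In the other direction, take the symmetric two state chains with flip probabilities $\beta$ and $2\beta$. Then $\Delta_n\leq n\beta$, while comparing the probabilities of $\{X_0\neq X_k\}$ and $\{Y_0\neq Y_k\}$ gives $4D_0\geq(1-2\beta)^k-(1-4\beta)^k$. For $k=\lfloor1/\beta\rfloor$ this stays away from zero as $\beta\to0$.
\end{remark}

We next ask what the factor has to be, and how it depends on the Markov property. A process is a chain of order $m$ if the law of its next value given the past depends only on the last $m$ values. Let $C_m$ be the infimum of those $C$ for which every pair of stationary chains of order $m$, on any finite set, has a stationary coupling $\lambda$ with
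\begin{align*}
 h_\lambda(n)\leq C\,D_n\qquad\text{for all }n\geq0\,.
\end{align*}
Define $C_m^*$ in the same way, with the further requirement that $h_\lambda(0)=D_0$.

\begin{theorem}\label{thm:order}
For every $m\geq1$,
\begin{align*}
 m+1\leq C_m^*\leq6m+12\qquad\text{and}\qquad 1+\frac{m}{1+2\sqrt m}\leq C_m\leq6\lceil\sqrt m\,\rceil+12\,.
\end{align*}
\end{theorem}

For ordinary Markov chains this gives $C_1^*\geq2$ and $C_1\geq4/3$, so the two goals do conflict. We have not determined the exact constants. Since a chain of order $m$ is a function of an ordinary chain, Theorem~\ref{thm:order} also shows that no universal factor exists for functions of Markov chains.

\section{Clustering the Disagreements of a Coupling}\label{sec:coupling}

Call a window \emph{dyadic} if it has the form $[i2^j,(i+1)2^j]$ with integers $i,j\geq0$. The next theorem is the source of all our upper bounds. It starts from an arbitrary coupling and does not require stationarity.

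\begin{theorem}\label{thm:cluster}
Let $X$ and $Y$ be Markov chains on $\X$, possibly time inhomogeneous, with any initial laws. Let $\lambda$ be any coupling, put $q_t=\lambda(X_t\neq Y_t)$, and let $\rho$ be a bounded continuous pseudometric on $\X$. Then there is a coupling $\lambda'$ such that
\begin{align*}
 \lambda'(X_t\neq Y_t)\leq q_t\,,\qquad \lambda'\rho(X_t,Y_t)\leq\lambda\,\rho(X_t,Y_t)
\end{align*}
for all $t\geq0$, and
\begin{align*}
 \lambda'(X_I\neq Y_I)\leq4\Delta_I+q_a+q_b
\end{align*}
for all dyadic windows $I=[a,b]$.
\end{theorem}

In words, the price of a window is its total variation distance together with the disagreements at its two ends. The disagreements of $\lambda$ in its interior do not appear. The proof is given in Sections~\ref{sec:build} and~\ref{sec:window}, apart from a discretization which is carried out in the Appendix.

\subsection{Using the Coupling}\label{sec:using}

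We first pass to stationary couplings and general windows.

\begin{corollary}\label{cor:stat}
Let Assumption~\ref{a:markov} hold, let $\lambda$ be a stationary coupling, and let $\rho$ be a bounded continuous pseudometric. Then there is a stationary coupling $\lambda^*$ with $h_{\lambda^*}(0)\leq h_\lambda(0)$, with $\lambda^*\rho(X_0,Y_0)\leq\lambda\,\rho(X_0,Y_0)$, and with
\begin{align*}
 h_{\lambda^*}(n)\leq6h_\lambda(0)+12\Delta_n\qquad\text{for all }n\geq0\,.
\end{align*}
\end{corollary}

\begin{proof}
Take $\lambda'$ from Theorem~\ref{thm:cluster}. Given $n\geq1$, choose $j$ with $2^j\leq n<2^{j+1}$. Any window of length $n$ is covered by at most three dyadic windows of length $2^j$. Hence it contains a disagreement with $\lambda'$-probability at most $3(4\Delta_{2^j}+2h_\lambda(0))$. Since $\Delta_{2^j}\leq\Delta_n$, applying Lemma~\ref{l:average} to $\lambda'$ gives the result.
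\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Corollary~\ref{cor:stat} to a coupling which attains $D_0$, and use \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:order}]
The sliding blocks $X_{[t,t+m-1]}$ and $Y_{[t,t+m-1]}$ form two ordinary stationary chains on a finite set. Their stationary couplings correspond to those of $X$ and $Y$, and a window of length $n$ for the blocks is a window of length $n+m-1$ for the original processes.

Fix $\ell\in\{1,\dots,m\}$ and let $\lambda$ attain $D_{\ell-1}$. By a union bound,
\begin{align*}
 q:=h_\lambda(m-1)\leq\lceil m/\ell\rceil\,D_{\ell-1}\,.
\end{align*}
Apply Corollary~\ref{cor:stat} to the block chains, with $\rho$ the indicator that two blocks differ in their first $\ell$ entries. We obtain $\lambda^*$ with
\begin{align*}
 h_{\lambda^*}(\ell-1)=D_{\ell-1}\,,\qquad h_{\lambda^*}(m-1)\leq q\,,\qquad h_{\lambda^*}(n)\leq6q+12\Delta_n\quad(n\geq m-1)\,.
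\end{align*}
For $n\geq\ell-1$, these give $h_{\lambda^*}(n)\leq(6\lceil m/\ell\rceil+12)D_n$. For $n<\ell-1$, we have $h_{\lambda^*}(n)\leq D_{\ell-1}\leq\ell D_0\leq\ell D_n$. The choice $\ell=1$ bounds $C_m^*$, and the choice $\ell=\lceil\sqrt m\,\rceil$ bounds $C_m$.
\end{proof}

\subsection{Construction of the Coupling}\label{sec:build}

We work first on a finite space, where the Markov property is replaced by an explicit error term. Fix $N=2^J$ and finite sets $E_0,\dots,E_N$, and let $\mu$ and $\nu$ be arbitrary probability measures on $\Omega=E_0\times\dots\times E_N$. Let $\rho_t$ be a pseudometric on $E_t$. We regard $\rho_t$ and
\begin{align*}
 e_t(x,y)=\one_{\{x_t\neq y_t\}}\,,\qquad d_I(x,y)=\one_{\{x_I\neq y_I\}}
\end{align*}
as pseudometrics on $\Omega$.

Let $\mathcal D$ be the set of dyadic windows in $[0,N]$ of length at least two. For each $I=[a,b]\in\mathcal D$, let $K_I$ be a Markov kernel from the end values $(x_a,x_b)$ to the interior values $(x_{a+1},\dots,x_{b-1})$. Write $\mu K_I$ for the law obtained by drawing a path from $\mu$ and then redrawing its interior values in $I$ from $K_I$. Set
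\begin{align}\label{eq:theta}
 \theta_I=\|\mu-\mu K_I\|_{TV}+\|\nu-\nu K_I\|_{TV}\,.
\end{align}

\begin{proposition}\label{p:finite}
For every coupling $\lambda$ of $\mu$ and $\nu$ there is a coupling $\lambda'$ with
\begin{align*}
 \lambda'e_t\leq\lambda e_t\,,\qquad\lambda'\rho_t\leq\lambda\rho_t\,,\qquad\lambda'd_I\leq2\theta_I+\lambda e_a+\lambda e_b
\end{align*}
for all $t\in[0,N]$ and all $I=[a,b]\in\mathcal D$.
\end{proposition}

For a pseudometric $d$ on $\Omega$, let $W(d)$ be the minimum of $\lambda'd$ over all couplings $\lambda'$ of $\mu$ and $\nu$. The proposition rests on the following lemma, which trades a window for its two endpoints. It is proved in Section~\ref{sec:window}.

\begin{lemma}\label{l:peel}
Let $I=[a,b]\in\mathcal D$ and $w\geq0$. Let $d=\din+\dout$, where $\din$ is a pseudometric depending only on the coordinates in $I$, and $\dout$ is a pseudometric depending only on the coordinates outside $[a+1,b-1]$. Then
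\begin{align*}
 W(d+wd_I)\leq W\big(d+w(e_a+e_b)\big)+2w\theta_I\,.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:finite}]
As $\lambda'$ ranges over all couplings, the vectors with entries $\lambda'e_t$, $\lambda'\rho_t$ and $\lambda'd_I$ form a compact convex set. If none of them satisfied all the required inequalities, this set could be strictly separated from the closed convex set of vectors which do. The separating functional would have nonnegative coefficients. It is therefore enough to show, for all weights $u_t,v_t,w_I\geq0$ and with $c=\sum_t(u_te_t+v_t\rho_t)$, that
\begin{align}\label{eq:weighted}
 W\Big(c+\sum_{I\in\mathcal D}w_Id_I\Big)\leq\lambda c+\sum_{I=[a,b]\in\mathcal D}w_I\big(2\theta_I+\lambda e_a+\lambda e_b\big)\,.
\end{align}

We remove the windows one at a time with Lemma~\ref{l:peel}, in order of decreasing length. When the turn of $I$ comes, every other remaining window either lies in $I$ or misses its interior. All other terms, including those created at earlier steps, depend on a single coordinate. So the lemma applies at each step, and the left side of \eqref{eq:weighted} is at most
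\begin{align*}
 W\Big(c+\sum_{I=[a,b]\in\mathcal D}w_I(e_a+e_b)\Big)+2\sum_{I\in\mathcal D}w_I\theta_I\,.
\end{align*}
Using the coupling $\lambda$ to bound the first term proves \eqref{eq:weighted}.
\end{proof}

The Markov property enters only through the next estimate. The definition \eqref{eq:theta} makes sense on a Polish space, and we state the estimate in that generality.

\begin{lemma}\label{l:bridge}
Let $\mu$ and $\nu$ be the laws on $[0,N]$ of Markov chains $X$ and $Y$ on $\X$. Let $K_I$ be a regular conditional law of the interior values of $X$ in $I=[a,b]$ given $(X_a,X_b)$. Then $\theta_I\leq2\Delta_I$.
\end{lemma}

\begin{proof}
Let $K_I'$ be the corresponding kernel for $Y$, and let $\mu_\partial$ and $\nu_\partial$ be the laws of the end values. By the Markov property, $\mu K_I=\mu$ and $\nu K_I'=\nu$. Hence
\begin{align*}
 \theta_I&\leq\int\|K_I'(s,\ccdot)-K_I(s,\ccdot)\|_{TV}\,\nu_\partial(ds)=\|\nu_\partial\otimes K_I'-\nu_\partial\otimes K_I\|_{TV}\\
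 &\leq\|\nu_I-\mu_I\|_{TV}+\|\mu_\partial\otimes K_I-\nu_\partial\otimes K_I\|_{TV}\leq2\Delta_I\,.\qedhere
\end{align*}
\end{proof}

For windows of length one, the bound in Theorem~\ref{thm:cluster} follows from the bounds at the two endpoints. So Proposition~\ref{p:finite} and Lemma~\ref{l:bridge} prove that theorem on a finite state space and up to time $N$. The Appendix removes these two restrictions.

\subsection{Analysis of a Single Window}\label{sec:window}

It is tempting to couple the chains in neighboring windows separately and then glue the pieces together. However, a mismatch at a shared endpoint can then spoil a whole window, and these losses add up over the dyadic scales. We avoid this by working with test functions in place of couplings. We use Kantorovich duality \cite{Vi} in the form
\begin{align*}
 W(d)=\max\big\{\mu F-\nu F:\ F(x)-F(y)\leq d(x,y)\text{ for all }x,y\big\}\,,
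\end{align*}
and we call such an $F$ $d$-Lipschitz. We also need the following classical property of projections onto a lattice of functions.

\begin{lemma}\label{l:proj}
Let $\kappa$ be a strictly positive probability measure on a finite pseudometric space. Let $\Pi$ be the nearest point projection in $L^2(\kappa)$ onto the set $\mathcal L$ of $1$-Lipschitz functions. Then $\kappa(\Pi g)=\kappa g$ for all $g$. Furthermore, if $g\leq g'+r$ for a constant $r$, then $\Pi g\leq\Pi g'+r$.
\end{lemma}

\begin{proof}
The set $\mathcal L$ is closed and convex, so $\langle g-\Pi g,\phi-\Pi g\rangle\leq0$ for all $\phi\in\mathcal L$. Taking $\phi=\Pi g\pm1$ gives the first claim.

Since $\mathcal L$ is invariant under adding constants, $\Pi(g'+r)=\Pi g'+r$, and we may assume that $r=0$. Put $\psi=(\Pi g-\Pi g')^+$. The functions $\Pi g-\psi$ and $\Pi g'+\psi$ are the minimum and the maximum of $\Pi g$ and $\Pi g'$, so they lie in $\mathcal L$. Therefore $\langle g-\Pi g,\psi\rangle\geq0\geq\langle g'-\Pi g',\psi\rangle$. Subtracting gives $\langle\psi,\psi\rangle\leq\langle g-g',\psi\rangle\leq0$, and so $\psi=0$.
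\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:peel}]
Since $\theta_I$ is continuous in $K_I$, we may assume that all entries of $K_I$ are positive. Write a path as $x=(z,\xi)$, where $\xi$ collects the interior values in $I$ and $z$ collects all the others. Write $\partial z=(z_a,z_b)$.

For each pair $s$ of end values, let $\Pi_s$ be the projection of Lemma~\ref{l:proj} on functions of $\xi$, for the measure $K_I(s,\ccdot)$ and the pseudometric $\din((s,\xi),(s,\xi'))$. Choose a $(d+wd_I)$-Lipschitz function $F$ with $\mu F-\nu F=W(d+wd_I)$, and define
\begin{align*}
 H(z,\ccdot)=\Pi_{\partial z}F(z,\ccdot)\,,\qquad G(x)=\min_y\big\{F(y)+d(x,y)\big\}\,.
\end{align*}
The function $G$ is $d$-Lipschitz and satisfies $G\leq F\leq G+w$. In particular, $G(z,\ccdot)$ is fixed by $\Pi_{\partial z}$. Lemma~\ref{l:proj} then gives
\begin{align}\label{eq:sandwich}
 G\leq H\leq G+w\,.
\end{align}

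We claim that $H$ is $(d+w(e_a+e_b))$-Lipschitz. Let $x=(z,\xi)$ and $y=(z',\xi')$. If $\partial z\neq\partial z'$, then \eqref{eq:sandwich} gives
\begin{align*}
 H(x)-H(y)\leq G(x)-G(y)+w\leq d(x,y)+w\,,
\end{align*}
as required. Suppose instead that $\partial z=\partial z'=s$. For every $\zeta$, the paths $(z,\zeta)$ and $(z',\zeta)$ agree on $I$. Hence
\begin{align*}
 F(z,\ccdot)\leq F(z',\ccdot)+\dout(z,z')\,.
\end{align*}
The same projection $\Pi_s$ acts on both functions, so by Lemma~\ref{l:proj} the inequality persists with $H$ in place of $F$. Since $H(z',\ccdot)$ lies in the range of $\Pi_s$,
\begin{align*}
 H(z,\xi)\leq H(z',\xi)+\dout(z,z')\leq H(z',\xi')+\din(x,y)+\dout(x,y)\,.
\end{align*}
This proves the claim, and with it $\mu H-\nu H\leq W(d+w(e_a+e_b))$.

It remains to estimate $f=F-H$. Both $F$ and $H$ lie between $G$ and $G+w$, so $|f|\leq w$. By Lemma~\ref{l:proj}, $f(z,\ccdot)$ has mean zero under $K_I(\partial z,\ccdot)$ for every $z$. Thus $(\mu K_I)f=(\nu K_I)f=0$, and
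\begin{align*}
 \mu f-\nu f=(\mu-\mu K_I)f-(\nu-\nu K_I)f\leq2w\theta_I\,.
\end{align*}
Adding the estimates for $H$ and $f$ completes the proof.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We now prove the lower bounds in Theorem~\ref{thm:order}. In our example, a coupling must choose between a few scattered disagreements and a larger number packed into one block.

Fix $m\geq1$ and $r\in(\frac1{m+1},1)$, and put $p=(1-r)/m$, so that $p<r$. Let $k\geq\max(m,2)$ be a large integer, and set $L=k^2$, $R=\lfloor rL\rfloor$ and $n=2k$. Among the \emph{phases} $\{0,\dots,L-1\}$, define
\begin{align*}
 A=\{t<R: k\mid t\}\cup\{t\geq R: m\mid t\}\,,\qquad B=\{t<R\}\setminus A\,,\qquad S=A\cup B\,.
\end{align*}
As $k\to\infty$, we have $|A|/L\to p$ and $|B|/L\to r$.

Both processes take values in $\{0,\dots,L-1\}\times\{0,1\}$. The first coordinate is a phase, which starts uniformly and increases by one modulo $L$. During each period the second coordinate spells out a binary word of length $L$, chosen by an independent fair coin. For $X$ the two possible words are $0$ and $\one_S$. For $Y$ they are $\one_A$ and $\one_B$.

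In each case the two words differ exactly on $S$. The set $S$ contains every multiple of $m$, including $0$. Hence the last $m$ values of the process determine the phase and the word of the current period. So $X$ and $Y$ are stationary chains of order $m$.

Let $\lambda$ be any stationary coupling, extended to negative times. The difference of the two phases is constant in time. If it is not zero, the processes disagree always, and we let $\pi_0$ be the probability of this event. Otherwise, the set of phases at which they disagree during a period is $A$ for the pairs of words $(0,\one_A)$ and $(\one_S,\one_B)$, and it is $B$ for the other two pairs. Let $\pi_A$ and $\pi_B$ be the probabilities of these two cases for the period containing time $0$. By stationarity, the phase at time $0$ is uniform conditionally on either case. Therefore
\begin{align}\label{eq:h0}
 h_\lambda(0)=\pi_A\frac{|A|}L+\pi_B\frac{|B|}L+\pi_0\,.
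\end{align}

The window $[0,n]$ lies within one period unless the phase at time $0$ is one of the last $n$. Any $n+1$ consecutive phases meet $A$, since either $k$ of them are below $R$ or $m$ of them are at least $R$. They meet $B$ if the first of them is at most $R-2$, and they miss $B$ if it is at least $R$. Since $n/L\to0$,
\begin{align}\label{eq:hn}
 h_\lambda(n)=\pi_A+r\pi_B+\pi_0+o(1)
\end{align}
as $k\to\infty$, uniformly in $\lambda$. Both $\pi_A=1$ and $\pi_B=1$ are possible, by running the phases together and pairing the words accordingly. Hence $D_0=p+o(1)$ and $D_n=r+o(1)$.

For large $k$ we have $|A|<|B|$. Then \eqref{eq:h0} shows that $h_\lambda(0)=D_0$ forces $\pi_A=1$, in which case $h_\lambda(n)/D_n=1/r+o(1)$. Letting $k\to\infty$ and then $r\downarrow\frac1{m+1}$ gives $C_m^*\geq m+1$.

To bound $C_m$, choose $r$ so that $r/(1-r)=(1+\sqrt m)/m$. Then $r/p=1+\sqrt m$ and $1/r-1=m/(1+\sqrt m)$. If $h_\lambda(0)\leq CD_0$ and $h_\lambda(n)\leq CD_n$, then \eqref{eq:h0} and \eqref{eq:hn} give
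\begin{align*}
 (1-\pi_A)\sqrt m\leq C-1+o(1)\qquad\text{and}\qquad\pi_A\,\frac m{1+\sqrt m}\leq C-1+o(1)\,.
\end{align*}
Adding the resulting bounds on $1-\pi_A$ and $\pi_A$, and letting $k\to\infty$, we find that $1\leq(C-1)(1+2\sqrt m)/m$. This completes the proof of Theorem~\ref{thm:order}.

\section{Application to an approximating chain}\label{sec:app}

We now take $X$ and $Y$ to be stationary chains with kernels $P$ and $P_\epsilon$ which satisfy the hypotheses of \cite{JM}.

\begin{assumption}\label{a:JM}
There are constants $0<\epsilon<\alpha<1$ such that, for all $x,y\in\X$,
\begin{align*}
 \|P_\epsilon(x,\ccdot)-P(x,\ccdot)\|_{TV}\leq\epsilon\,,\qquad\|P_\epsilon(x,\ccdot)-P(y,\ccdot)\|_{TV}\leq1-\alpha\,.
\end{align*}
\end{assumption}

Under this assumption, \cite[Theorem 9]{JM} gives a coupling for which the average of the disagreement probabilities over the first $M$ times is at most $\epsilon/(\alpha+\epsilon)+O(1/M)$. By Lemma~\ref{l:average}, $D_0\leq\epsilon/(\alpha+\epsilon)$. For a window of length $n$, their decoupling estimate adds a further $n\epsilon$. To compare with this, let
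\begin{align*}
 \delta^2=\sup_x\int\Big(\sqrt{P(x,dy)}-\sqrt{P_\epsilon(x,dy)}\Big)^2
\end{align*}
be the largest one step squared Hellinger distance.

\begin{proposition}\label{p:app}
Under Assumptions~\ref{a:markov} and~\ref{a:JM}, the coupling of Theorem~\ref{thm:main} satisfies
\begin{align*}
 h_{\lambda^*}(0)\leq\frac\epsilon{\alpha+\epsilon}\,,\qquad h_{\lambda^*}(n)\leq\frac{18\epsilon}{\alpha+\epsilon}+12\min\big(n\epsilon,\delta\sqrt n\big)\,.
\end{align*}
\end{proposition}

\begin{proof}
Start both chains from one point. The laws of their first $n$ steps are within $n\epsilon$ in total variation, by coupling one step at a time. Their Hellinger affinity is at least $(1-\delta^2/2)^n\geq1-n\delta^2/2$, so they are also within $\delta\sqrt n$. Hence $\Delta_n\leq\Delta_0+\min(n\epsilon,\delta\sqrt n)$. Now use $\Delta_0\leq D_0$ and Theorem~\ref{thm:main}.
\end{proof}

The gain is already visible in the example of \cite[Section 4]{JM}. For $0<\epsilon<\beta\leq\frac12$, let
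\begin{align*}
 P=\begin{pmatrix}1-\beta&\beta\\ \beta&1-\beta\end{pmatrix},\qquad
 P_\epsilon=\begin{pmatrix}1-\beta+\epsilon&\beta-\epsilon\\ \beta+\epsilon&1-\beta-\epsilon\end{pmatrix}.
\end{align*}
Assumption~\ref{a:JM} holds with $\alpha=2\beta-\epsilon$. Call a coupling \emph{co-adapted} if, given the past of both chains, each takes its next step according to its own kernel. The coupling of \cite{JM} is of this kind.

\begin{proposition}\label{p:two}
Consider the stationary chains with these kernels, and let $I$ be a window of length $n$.
\begin{enumerate}
\item The coupling of Theorem~\ref{thm:main} has $h_{\lambda^*}(0)=\epsilon/(2\beta)$ and $h_{\lambda^*}(n)\leq9\epsilon/\beta+12\epsilon\sqrt{2n/\beta}$.
\item Every coupling has $\lambda(X_I\neq Y_I)\geq1-8\beta/((n+1)\epsilon^2)$.
\item Every co-adapted coupling has $\lambda(X_I\neq Y_I)\geq1-(1-\epsilon)^n$.
\end{enumerate}
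\end{proposition}

\begin{proof}
The stationary probabilities of the first state are $\frac12$ and $\frac12+\frac\epsilon{2\beta}$, so $D_0\geq\Delta_0=\epsilon/(2\beta)=\epsilon/(\alpha+\epsilon)$. The inequality $(\sqrt u-\sqrt v)^2\leq(u-v)^2/u$ gives $\delta^2\leq2\epsilon^2/\beta$. The first claim now follows from Proposition~\ref{p:app}.

Both kernels have second eigenvalue $1-2\beta$. For either chain, the fraction of $I$ spent in the first state therefore has variance at most $1/(4\beta(n+1))$. Test whether this fraction exceeds $\frac12+\frac\epsilon{4\beta}$. By Chebyshev's inequality, each of the two errors has probability at most $4\beta/((n+1)\epsilon^2)$. This bounds $\Delta_I$ from below and gives the second claim.

Finally, corresponding rows of $P$ and $P_\epsilon$ are at distance exactly $\epsilon$. Under a co-adapted coupling, two chains which agree at one time thus disagree at the next with conditional probability at least $\epsilon$. This gives the third claim.
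\end{proof}

So when $\epsilon\ll\beta$, the chains can be made to agree with high probability on any given window of length much less than $\beta/\epsilon^2$, by one coupling which keeps the optimal fraction of disagreements from \cite{JM}. No coupling does this for much longer windows. At $n=\lceil1/\epsilon\rceil$, every co-adapted coupling disagrees with probability at least $1-e^{-1}$, while $D_n=O(\sqrt{\epsilon/\beta})$. Hence Theorem~\ref{thm:main} holds for no universal factor if the coupling is required to be co-adapted.

\appendix

\section{Compactness and discretization}

We use two standard facts. The couplings of two fixed laws on a Polish space form a weakly compact set. The probability of an open set, such as $\{x_I\neq y_I\}$, is lower semicontinuous under weak convergence.

\begin{proof}[Proof of Lemma~\ref{l:average}]
The stationary couplings form a closed set which contains $\mu\otimes\nu$. So the lower semicontinuous function $\lambda\mapsto h_\lambda(n)$ attains its minimum there.

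Given any coupling $\lambda$, let $\lambda_M$ be the average of its first $M$ shifts. This is again a coupling of $\mu$ and $\nu$, and it is within $1/M$ of its own shift in total variation. Any weak limit point $\bar\lambda$ is therefore a stationary coupling. The two inequalities follow from lower semicontinuity and from the continuity of $\rho$.
\end{proof}

Recording only which cell of a partition a chain lies in destroys the Markov property. We get around this by using much finer cells at the ends of each dyadic window than in its interior.

\begin{proof}[End of the proof of Theorem~\ref{thm:cluster}]
Fix $J\geq1$ and put $N=2^J$ and $\eta=1/J$. Take the kernels $K_I$, $I\in\mathcal D$, from Lemma~\ref{l:bridge}, so that $\theta_I\leq2\Delta_I$.

By tightness there is a finite Borel partition $\mathcal A^0$ of $\X$ with the following property. One cell $Z$ satisfies $\sum_{t\leq N}(\mu_t(Z)+\nu_t(Z))\leq\eta$, and every other cell has diameter at most $\eta$ for both $|\ccdot|$ and $\rho$. Let $\mathcal A^1,\mathcal A^2,\dots$ be successive finite refinements which generate the Borel sets. The \emph{level} of $t\in[0,N]$ is the largest $j\leq J$ such that $2^j$ divides $t$. At times of level $j$ we use the partition $\mathcal A^{k_j}$, where $0=k_0\leq k_1\leq\dots\leq k_J$ are chosen as follows.

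Suppose that $k_0,\dots,k_{j-1}$ have been chosen, and let $I\in\mathcal D$ have length $2^j$. Its interior times have level less than $j$, so their partitions are already fixed. Let $\bar K_I(s,\ccdot)$ be the law of the interior cells under $K_I(s,\ccdot)$. This is a measurable function of $s\in\X^2$ with values in a finite dimensional simplex. By martingale convergence, for $k_j$ large enough there is a kernel $\hat K_I$, constant on the cells of $\mathcal A^{k_j}\times\mathcal A^{k_j}$, with
\begin{align*}
 \int\|\hat K_I(s,\ccdot)-\bar K_I(s,\ccdot)\|_{TV}\,(\mu_\partial+\nu_\partial)(ds)\leq\eta\,.
\end{align*}
We choose $k_j$ to work for all the finitely many such $I$. The ends of $I$ have level at least $j$, so $\hat K_I$ depends only on the cells containing the end values.

Let $\hat\mu$, $\hat\nu$ and $\hat\lambda$ be the laws of the resulting sequences of cells on $[0,N]$. Passing to cells does not increase total variation distances. Hence the quantity \eqref{eq:theta}, formed from $\hat\mu$, $\hat\nu$ and $\hat K_I$, is at most $\theta_I+\eta$. Also $\hat\lambda e_t\leq q_t$. Let $\rho_t$ be the $\rho$-distance between fixed representatives of the cells, and let $\hat\lambda'$ be the coupling given by Proposition~\ref{p:finite}.

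Now draw two sequences of cells from $\hat\lambda'$. Then draw infinite paths independently from $\mu$ and $\nu$, each conditioned on its sequence of cells. This defines a coupling $\lambda^J$ of $\mu$ and $\nu$. Outside an event of probability at most $\eta$, neither path visits $Z$ up to time $N$, and then equal cells imply distance at most $\eta$. So for $t\leq N$ and $I=[a,b]\in\mathcal D$,
\begin{align*}
 \lambda^J\big(|X_t-Y_t|>\eta\big)&\leq q_t+\eta\,,\\
 \lambda^J\Big(\max_{t\in I}|X_t-Y_t|>\eta\Big)&\leq4\Delta_I+q_a+q_b+3\eta\,.
\end{align*}
Under any coupling of $\mu$ and $\nu$, the means of $\rho(X_t,Y_t)$ and of $\rho_t$ differ by at most $(2+\sup\rho)\eta$. Hence also
\begin{align*}
 \lambda^J\rho(X_t,Y_t)\leq\lambda\,\rho(X_t,Y_t)+2(2+\sup\rho)\eta\,.
\end{align*}

Let $\lambda'$ be a weak limit point of $\lambda^J$ as $J\to\infty$. For each $\gamma>0$, the events $\{|X_t-Y_t|>\gamma\}$ and $\{\max_{t\in I}|X_t-Y_t|>\gamma\}$ are open. Their $\lambda'$-probabilities are therefore at most $q_t$ and $4\Delta_I+q_a+q_b$ respectively, and we let $\gamma\to0$. The bound for $\rho$ passes to the limit by continuity, and windows of length one are covered by the bounds at their endpoints.
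\end{proof}

\end{document}
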